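# Orthogonal Updates at a Price: Two Thresholds for Time-Scale Separation in Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonalized momentum was recently proposed as a way to stabilize single-loop minimax optimization, with a guarantee in which the dual-to-primal stepsize ratio $r$ grows with the horizon. We study fixed ratios on nonconvex–strongly-concave problems with $d\times d$ variables and condition number $\kappa$, and find two different thresholds. The threshold for convergence is $\Theta(\sqrt{\kappa d})$. Below it, the method can diverge for every constant stepsize. Above it, the method attains the $\mathcal O(T^{-1/4})$ rate with batch size one. The threshold for polynomial complexity is larger: it is $\widetilde\Theta(\kappa\sqrt d)$ when $d\ge\kappa$. The gap is caused by periodic orbits in which each group of singular values drives another group of three times its amplitude. These orbits exist even on strongly-convex–strongly-concave quadratics. For strongly-convex–strongly-concave problems of large rank, we prove that the worst-case error floor is $d^{\Theta(\kappa)}$ times the stepsize.

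## 1 Introduction

Adversarial training and robust learning lead to minimax problems whose variables are matrices. The usual solver is gradient descent ascent (GDA), and its behavior depends on the ratio of its two stepsizes. For ordinary gradient steps, this ratio has been studied in detail [2, 3, 4].

Zhai et al. [1] replace both gradient steps by the orthogonalized momentum of Muon [5], with the aim of suppressing primal–dual oscillation. Their method, AdaSGDA, takes the larger of a constant stepsize and an adaptive one. Under the schedule of their convergence theorem, the constant is always the larger (Section 2.2). The theorem therefore concerns constant stepsizes with ratio $r=T^{1/4}$, and its bound contains a term of order $1/r$. It gives no convergence at any fixed ratio.

An orthogonal step keeps its length however small the gradient is, so $r$ is a ratio of speeds. A primal step of size $\eta$ can move the inner maximizer by $\kappa\sqrt d\,\eta$. When $r\ll\kappa\sqrt d$, the dual variable may thus be unable to follow its target, whatever the value of $\eta$. This leads to the following question.

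> **How much time-scale separation do orthogonal updates need, and what happens when the dual variable is too slow to track the inner maximizer?**

### 1.1 Main Contribution

Convergence and efficient convergence turn out to have different thresholds. Let $\Lambda=\max\{1,\kappa\sqrt d/r\}$ be the factor by which the ratio falls short of the tracking speed.

- **Threshold for convergence.** The method converges for $r\ge2\sqrt{\kappa d}$ and can diverge for $r<\frac12\sqrt{\kappa d}$. The positive result gives the rate $\mathcal O(T^{-1/4})$ with batch size one and without bounded gradients.
- **Threshold for polynomial complexity.** For $d\ge\kappa$ and ratios between the two thresholds, the deterministic iteration complexity at the best constant stepsize lies between $e^{\Omega(\Lambda^{2/3})}\epsilon^{-2}$ and $e^{\widetilde{\mathcal O}(\Lambda)}\epsilon^{-2}$. This locates the second threshold at $\kappa\sqrt d$, up to logarithmic factors.
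- **Tight error floor.** On strongly-convex–strongly-concave (SC–SC) problems of large rank, the worst-case floor is $d^{\Theta(\kappa)}\mu\eta$, where $\mu$ is the curvature modulus. The lower bound is an explicit periodic orbit on a quadratic.

**Table 1.** Guarantees for orthogonalized descent ascent. In the last two rows the momentum is fixed, and $\Lambda$ or $\kappa$, respectively, exceeds a large constant.

| Result | Regime | Batch size | Guarantee |
|---|---|---|---|
| Zhai et al. [1] | $r=T^{1/4}$, bounded gradients | $T^{1/4}$ | rate $\mathcal O(T^{-1/4})$ |
| Theorem 4.4 | $r<\frac12\sqrt{\kappa d}$, $\kappa\ge4$ | exact gradients | divergence |
| Theorem 4.5 | fixed $r\ge2\sqrt{\kappa d}$ | $1$ | rate $\mathcal O(T^{-1/4})$ |
| Corollary 4.8 | $r\ge\sqrt d$, $d\ge\kappa$ | exact gradients | at least $e^{\Omega(\Lambda^{2/3})}\epsilon^{-2}$ iterations |
| Theorem 4.7 | SC–SC, $r,\kappa\le d^{1/4}$ | exact gradients | floor $d^{\Theta(\kappa)}\mu\eta$ |

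### 1.2 Comparisons with Prior Approaches

To our knowledge, [1] contains the only earlier guarantee for this method. It uses $\mathcal O(\epsilon^{-5})$ samples and a diverging ratio. Theorem 4.5 uses $\mathcal O(\epsilon^{-4})$ samples, which is the optimal order in $\epsilon$ [6], and the smallest possible ratio up to a constant. Unlike the schedule of [1], ours requires an upper bound on $\kappa$.

For minimization, exact orthogonal gradient steps on an $L$-smooth function reach stationarity $\mathcal O(Ld\eta)$ [7, Eq. (7)]. On SC–SC problems, ordinary GDA with a small constant stepsize converges linearly and has no floor. The factor $d^{\Theta(\kappa)}$ thus comes from combining orthogonalization with a second player. Appendix A discusses related results on fictitious play and relay systems.

## 2 Preliminaries

### 2.1 Problem Model

We consider
$$\min_X\max_Y f(X,Y),$$
where $X$ and $Y$ are real matrices, each with smaller dimension at most $d$. All lower bounds use $d\times d$ matrices.

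**Notations.** We write $|\cdot|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and spectral norms. The smoothness and strong-concavity constants are $L$ and $\mu$ (Section 4.2), and $\kappa=L/\mu$. The letters $r$ and $\kappa$ have different meanings in [1]. Let $\Phi(X)=\max_Yf(X,Y)$, with maximizer $Y^*(X)$, and let $\Phi_*=\inf\Phi$. At $z=(X,Y)$, put
$$P=\nabla_Xf,\quad Q=\nabla_Yf,\quad p=\|P\|_*,\quad q=r\|Q\|_*,\quad V=p+q.$$
We also set $R=d(1+r^2)$.

By [2, Lemma 4.3], $\nabla\Phi(X)=\nabla_Xf(X,Y^*(X))$. Since $|Y-Y^*(X)|\le|Q|/\mu$,
$$\|\nabla\Phi(X)\|_*\le p+\kappa\sqrt d\,|Q|\le\Lambda V.\tag{1}$$

### 2.2 Orthogonal Updates

Call $O$ an *orthogonalization* of $M$ if $\|O\|_{\rm op}\le1$ and $\langle O,M\rangle=\|M\|_*$. Every polar factor qualifies. Our results hold for every choice of $O$.

**Algorithm 1 (orthogonalized descent ascent).** Fix $\eta>0$, $r\ge1$ and $\beta\in[0,1)$, and set $M_0=0$. For $t=0,1,\dots$:

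1. Obtain an estimate $G_t$ of $\nabla f(X_t,Y_t)$.
2. Set $M_{t+1}=(M^X_{t+1},M^Y_{t+1})=\beta M_t+(1-\beta)G_t$.
3. Compute orthogonalizations $O^X_{t+1}$ and $O^Y_{t+1}$ of the two blocks.
4. Set $X_{t+1}=X_t-\eta O^X_{t+1}$ and $Y_{t+1}=Y_t+r\eta O^Y_{t+1}$.

In the convergence theorem for AdaSGDA, the adaptive stepsizes are at most $T^{-7/8}$ and $T^{-5/8}$, because each accumulator contains the current clamped gradient norm. The constant stepsizes are $T^{-3/4}$ and $T^{-1/2}$. With that schedule, AdaSGDA is exactly Algorithm 1 with $\eta=T^{-3/4}$ and $r=T^{1/4}$.

Throughout, $h=1/(1-\beta)$ and $\ell=1+\ln h$.

## 3 Instance Development

A discrete step overshoots each sign change of the gradient, which can sustain a small oscillation. We build a quadratic that amplifies this oscillation many times. Two obstacles shape the design.

1. **Coupling acts in both directions.** If a small, fast oscillator drives a large, slow one, the slow one pushes back and disturbs the period of the fast one.
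2. **Every oscillator is damped.** Each level must compensate for the curvature of all the slower levels.

Fix positive integers $m,J,A$ with
$$A\le r^2,\qquad 3Am2^J\le d,\qquad 5000\,\ell m\le\kappa\sqrt A/r.\tag{2}$$
The levels are $k=0,\dots,n$, where $n=mJ-1$. Put
$$\lambda=h-\tfrac12,\qquad N=\lceil100h\ell\rceil,\qquad N_k=3^kN,\qquad\delta_k=\lambda/N_k.$$

**Three-Phase Oscillators.** Let $\operatorname{tri}$ be the $12$-periodic function equal to $3-|u|$ on $[-6,6]$. Set $t_0=0$ and $t_{k+1}=t_k+3N_k$. For $j\in\mathbb Z/3$, the intended orbit is
$$x_{k,j}(t)=N_k\operatorname{tri}\Big(\frac{t-t_k}{N_k}-4j\Big),\qquad y_{k,j}(t)=x_{k,j}(t-3N_k).\tag{3}$$
We have $\sum_j\operatorname{tri}(u-4j)=\frac13\operatorname{tri}(3u)$, since both sides are even, $4$-periodic and equal to $1-u$ on $[0,2]$. Hence
$$\sum_jx_{k+1,j}(t)=y_{k,0}(t).\tag{4}$$
Level $k+1$ will act on level $k$ only through this sum. The reaction then has the period of level $k$, which removes the first obstacle.

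**Graded Multiplicities.** Let $b_k=2^{\lfloor(n-k)/m\rfloor}$. Then $\sum_{l\ge k}b_l\le2mb_k$, which controls the second obstacle. Assign to each pair $(k,j)$ its own group of $Ab_k$ diagonal entries of $X$ and its own group of $b_k$ diagonal entries of $Y$. By (2), there are enough entries. Let $x_{k,j}$ be the mean of the first group, and let $ry_{k,j}$ be the mean of the second. Write
$$\tilde x_k=\sum_jx_{k,j},\qquad\tilde y_k=\sum_ja_jy_{k,j},\qquad(a_0,a_1,a_2)=(1,-3,-3).$$

**Calibrated Couplings.** The objective is
$$f=\frac\mu2\big(|X|^2-|Y|^2\big)+\sum_{k,j}\Big(w_kx_{k,j}y_{k,j}+u_kx_{k,j}y_{k,j-1}-\frac{c_{k,j}}2y_{k,j}^2\Big)-\sum_{k=1}^nv_k\tilde x_k\tilde y_{k-1}.\tag{5}$$
To define its coefficients, let $\Sigma_k=\mu(A+r^2)\sum_{l=k}^nb_l$, with $\Sigma_{n+1}=0$, and let $(\zeta_0,\zeta_1,\zeta_2)=(0,-2,4)$. Set $v_0=0$, $v_k=\Sigma_k$ for $k\ge1$, and
$$\begin{gathered}
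w_k=\frac L2r\sqrt A\,b_k,\qquad u_k=\frac{(3-\delta_k)(v_k-\mu Ab_k)+\delta_kw_k}{2+\delta_k},\\
c_{k,j}=v_k-\Sigma_k+\frac{\delta_k}{3-\delta_k}\big(2w_k-2u_k-\zeta_j\Sigma_{k+1}\big).
\end{gathered}\tag{6}$$
These values make each partial derivative vanish exactly $\lambda$ time units before its coordinate should turn. The momentum then changes sign at the correct iteration.

## 4 Theoretical Analysis

### 4.1 Technical challenges

- **No tracking.** For $r\ll\kappa\sqrt d$, the primal step need not decrease $\Phi$, even approximately. We use the potential
$$W=f+\frac{V^2}{\mu r^2}.$$
When $q$ is small relative to $p$, the first term decreases. Otherwise $Y$ moves at nearly full speed, and strong concavity decreases the second term.
- **No one-step descent.** The nuclear norm is nonsmooth, so the discretization error in $V$ is as large as its decrease. We average over many steps and use a Fourier estimate to find an averaging length at which the error is small. The search covers exponentially many lengths. The instance of Section 3 shows that an exponential loss is unavoidable.

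### 4.2 Assumptions

**Assumption 4.1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz in the Frobenius norm.

**Assumption 4.2 (Curvature).** Each $f(X,\cdot)$ is $\mu$-strongly concave, each $f(\cdot,Y)+\frac\rho2|\cdot|^2$ is convex, and $\Phi_*>-\infty$.

**Assumption 4.3 (Stochastic gradients).** Conditionally on the past, $G_t$ has mean $\nabla f(z_t)$ and $\mathbb E|G_t-\nabla f(z_t)|^2\le\sigma^2$.

The value $\rho=L$ is always admissible, and $\rho=-\mu$ is the SC–SC case. The smoothness assumption of [1] implies Assumption 4.1, with the constant multiplied by $\sqrt2$.

### 4.3 Theoretical Results

Write $V_0=V(z_0)$ and $\Delta=W(z_0)-\Phi_*$. The first two theorems locate the convergence threshold within a factor of two whenever $\mu\le\rho\le L/4$.

**Theorem 4.4 (Divergence).** *Let $\mu\le\rho\le L/4$ and $r<\sqrt{\rho d/\mu}$. There is a quadratic satisfying Assumptions 4.1 and 4.2 with the following property. For every $\eta$ and $\beta$, there are starting points arbitrarily close to a stationary point from which Algorithm 1 with exact gradients satisfies*
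$$\frac1T\sum_{t<T}\|\nabla\Phi(X_t)\|_*\to\infty.$$

**Theorem 4.5 (Convergence).** *Suppose Assumptions 4.1–4.3 hold with $\rho\ge\mu$, and let $r\ge2\sqrt{\rho d/\mu}$. With $K=(1000\kappa R)^{404\Lambda}$, Algorithm 1 satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(X_t)\|_*\le\frac{7\Lambda\Delta}{\eta T}+3\Lambda K\Big(\frac{V_0}{(1-\beta)T}+\frac{LR\eta}{1-\beta}+\sigma\sqrt{R(1-\beta)}\Big).$$
*The choice $\eta=T^{-3/4}$, $1-\beta=T^{-1/2}$ gives $\mathcal O(T^{-1/4})$. If $\sigma=0$, then $\eta=T^{-1/2}$ and any fixed $\beta$ give $\mathcal O(T^{-1/2})$.*

The next results show that $K$ cannot be replaced by a polynomial.

**Theorem 4.6 (Large orbits).** *Under (2), the quadratic (5) is $L$-smooth and $\mu$-SC–SC. For every $\eta$, there is a starting point from which Algorithm 1 with exact gradients satisfies*
$$\|\nabla\Phi(X_t)\|_*\ge3^{mJ}\,\frac{\mu\eta}{1-\beta}\qquad\text{for all }t\ge0.$$

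**Theorem 4.7 (Tight floor).** *For exact gradients, let $\mathcal A$ be the supremum of*
$$\frac{1-\beta}{\mu\eta}\limsup_{t\to\infty}\|\nabla\Phi(X_t)\|_*$$
*over all $L$-smooth, $\mu$-SC–SC problems, starting points and stepsizes $\eta$. Then $\mathcal A\le(1000\kappa R)^{405\kappa}$. If $10^4\ell\le\kappa\le d^{1/4}$ and $r\le d^{1/4}$, then also $\mathcal A\ge d^{\kappa/(10^5\ell)}$. In this range, $\mathcal A=d^{\Theta(\kappa)}$ for fixed $\beta$.*

A smaller stepsize lowers the floor but costs iterations. Fix $r$, $\beta$ and a budget $\bar\Delta$. Let $T(\epsilon)$ be the least $T$ for which some $\eta$ guarantees $\min_{t\le T}\|\nabla\Phi(X_t)\|_*\le\epsilon$ with exact gradients. The guarantee must cover all problems satisfying Assumptions 4.1 and 4.2 with $\rho=L$, and all starting points with $\Delta\le\bar\Delta$.

**Corollary 4.8 (Iteration complexity).** *Suppose $\mu\bar\Delta/\epsilon^2$ exceeds a suitable universal polynomial in $\kappa,d,r,h$.*

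1. *If $r\ge2\sqrt{\kappa d}$, then $T(\epsilon)\le(\kappa dr)^{\mathcal O(\Lambda)}\,h\mu\bar\Delta/\epsilon^2$.*
2. *If $r\ge\sqrt d$ and $m=\big\lfloor\min\{d/6,\ (\Lambda/(20000\ell))^{2/3}\}\big\rfloor\ge1$, then $T(\epsilon)\ge3^m\mu\bar\Delta/(8\epsilon^2)$.*

For fixed $\beta$ and $d\ge\kappa$, a complexity polynomial in $\kappa$ and $d$ therefore requires $r=\Omega(\kappa\sqrt d/\log^{3/2}d)$. The ratio $r=2\kappa\sqrt d$ suffices.

**Remark 4.9.** The SC–SC floor depends on exact orthogonalization. Take $\beta=\sigma=0$ and use the damped polar factor $M(M^\top M+\alpha^2I)^{-1/2}$ (see, e.g., [8]). This is the gradient of the $1/\alpha$-smooth function $\mathcal H(M)=\operatorname{Tr}(M^\top M+\alpha^2I)^{1/2}$. As in dual-space preconditioning [9], smoothness and strong monotonicity show that one step decreases $\mathcal H(P)+r\mathcal H(Q)$ by at least
$$\Big(\frac\mu\eta-\frac{rL^2}{2\alpha}\Big)|z_{t+1}-z_t|^2.$$
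For $\alpha\ge r\kappa L\eta$, the steps tend to zero, and hence so do the gradients.

## 5 Conclusions and Limitations

Orthogonalized descent ascent converges at a ratio smaller than the tracking speed by a factor of order $\sqrt\kappa$, and this is best possible. Well below the tracking speed, however, its worst-case cost is superpolynomial, because discretization error can be amplified across many scales.

We do not close the gap between the exponents $\Lambda^{2/3}$ and $\Lambda$ in Corollary 4.8. The lower bounds concern constant stepsizes, exact orthogonalization and worst-case starting points. They do not cover decaying schedules, a fixed number of Newton–Schulz steps, or the variance-reduced method of [1]. The numerical constants are large and unoptimized, and we report no experiments.

## Appendix A. Related Works

**Minimax Optimization.** For ordinary GDA, Lin et al. [2] prove global convergence at a ratio of order $\kappa^2$. Li et al. [3] identify $\Theta(\kappa)$ as the local threshold, and Theorem 4.4 adapts their type of quadratic example. Ha [4] shows that order $\kappa^2$ is necessary under the weaker PŁ condition. Those ratios multiply gradients, so they are not directly comparable with our ratio of step lengths.

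**Best-Response Dynamics.** An orthogonal step is a linear best response over a spectral-norm ball. Our $V$ plays the role of the duality gap in the continuous-time analysis of Hofbauer and Sorin [10]. Discrete fictitious play can be much slower than its continuous limit in high dimension [11, 12], which is the closest precedent for Theorem 4.6. Those examples are bilinear games on simplices with averaged iterates, whereas ours is an unconstrained, strongly monotone problem with an exact periodic orbit. Frank–Wolfe iterations for monotone problems are analyzed in [13, 14].

**Relay Feedback.** On diagonal matrices, Algorithm 1 is a sampled relay system, and such systems are known to oscillate [15]. Lemmas B.1 and B.2 compare a signal with its delays and pass to the frequency domain. This idea comes from Zames–Falb multipliers [16]. Lemma B.4 uses the momentum estimate of Cutkosky and Mehta [17].

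## Appendix B. Supporting Lemmas

Let $F=(P,-Q)$ and $\mathcal N(C_1,C_2)=\|C_1\|_*+r\|C_2\|_*$. Then $V=\mathcal N(F)$ and $|C|\le\mathcal N(C)\le\sqrt R\,|C|$. Put
$$B=LR,\qquad\theta=\frac1{1000\kappa R}\le\frac1{2000},\qquad\text{so that}\quad\theta B=\frac\mu{1000}.$$

A Lipschitz path $z(t)$ is *admissible* if $\|\dot X\|_{\rm op}\le1$ and $\|\dot Y\|_{\rm op}\le r$ almost everywhere. Along such a path,
$$|\dot X|^2\le d,\qquad|\dot z|^2\le R,\qquad|\langle C,\dot z\rangle|\le\mathcal N(C),\qquad\mathcal N(F(t)-F(t'))\le B|t-t'|.$$
The *defect* of the path is
$$e=V+\langle F,\dot z\rangle=\big(p+\langle P,\dot X\rangle\big)+\big(q-\langle Q,\dot Y\rangle\big).$$
Both summands are nonnegative.

In Lemmas B.1–B.3, Assumptions 4.1 and 4.2 hold, and $z$ is admissible on $[0,S]$ and extended by its endpoint values to $\mathbb R$. Write $\mathcal E=\int_0^Se$. For $s>0$ and $U\in\{X,Y,P\}$, define
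$$Z_U(s)=\frac1{s^2}\int_{\mathbb R}|U(t+s)-U(t)|^2\,dt,$$
$$H(s)=\frac2{s^2}\int_0^s\!\!\int_{\mathbb R}\big\langle2P(t)-P(t-\tau)-P(t+\tau),\dot X(t)\big\rangle\,dt\,d\tau.$$
Jensen's inequality gives $Z_X\le dS$ and $Z_X+Z_Y\le RS$. Smoothness gives $Z_P\le L^2(Z_X+Z_Y)$.

**Lemma B.1 (Balance at one scale).** *For $0<s\le S$,*
$$V(S)-V(0)\le\rho Z_X(s)-\mu Z_Y(s)-H(s)+\frac{2\mathcal E}s+\frac{Bs}3.$$

*Proof.* Let $I(\tau)=\int_0^S\langle F(t)-F(t-\tau),\dot z(t)\rangle\,dt$. The integrand is at most $e(t)-V(t)+V(t-\tau)$. For $0\le\tau\le S$, this gives
$$I(\tau)\le\mathcal E+\tau V(0)-\int_{S-\tau}^SV\le\mathcal E+\tau\big(V(0)-V(S)\big)+\frac{B\tau^2}2.\tag{7}$$

For a lower bound, write $X^+=X(t+s)$ and $Y^+=Y(t+s)$, and set
$$\Gamma(t)=f(z(t))-f(z(t+s))+\langle P(t+s),X^+-X(t)\rangle+\langle Q(t),Y^+-Y(t)\rangle.$$
Bound $f(X(t),Y^+)$ from below by weak convexity at $z(t+s)$, and from above by strong concavity at $z(t)$. Comparing the two bounds yields
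$$\Gamma(t)\ge\frac\mu2|Y^+-Y(t)|^2-\frac\rho2|X^+-X(t)|^2.$$
By the chain rule,
$$\Gamma(t)=\int_t^{t+s}\Big(\langle P(t+s)-P(u),\dot X(u)\rangle+\langle Q(t)-Q(u),\dot Y(u)\rangle\Big)du.$$
Fubini's theorem then gives
$$\int_{\mathbb R}\Gamma=\int_0^s\!\!\int_{\mathbb R}\Big(\langle P(u+\tau)-P(u),\dot X(u)\rangle+\langle Q(u-\tau)-Q(u),\dot Y(u)\rangle\Big)du\,d\tau=\int_0^sI-\frac{s^2}2H(s).$$
Hence $\frac2{s^2}\int_0^sI\ge\mu Z_Y-\rho Z_X+H$. Integrating (7) over $[0,s]$ completes the proof. ∎

**Lemma B.2 (A good scale exists).** *Let $0<\chi\le R/d$ and $\gamma=\frac1{200}\min\{1,\sqrt\chi/\kappa\}$. There is $s\in[\theta^{1+2/\gamma}S,\ \theta S]$ such that*
$$|H(s)|\le\frac\mu{20}\big((1+\chi)Z_X(s)+Z_Y(s)\big)+\frac{\theta BS}2.$$

*Proof.* Let $a(\omega)$ and $b(\omega)$ be the Frobenius norms of the unitary Fourier transforms of $\dot P$ and $\dot X$. Put
$$\varphi(u)=\frac{2(1-\cos u)}{u^2},\qquad\psi(u)=\frac{4(u-\sin u)}{u^2}.$$
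The transform of $2P(t)-P(t-\tau)-P(t+\tau)$ has norm $2(1-\cos\omega\tau)\,a(\omega)/|\omega|$. By Plancherel's theorem,
$$Z_P(s)=\int\varphi(|\omega|s)\,a^2\,d\omega,\qquad Z_X(s)=\int\varphi(|\omega|s)\,b^2\,d\omega,\qquad|H(s)|\le\int\psi(|\omega|s)\,ab\,d\omega.$$

Choose $s$ at random so that $\ln\big(s/(\theta^{1+1/\gamma}S)\big)$ has density $\frac\gamma2e^{-\gamma|\cdot|}$. The event $\Omega$ that $s$ lies in the stated interval has probability $1-\theta$.

Fix $\omega\ne0$. The law of $u=|\omega|s$ has the form $g(u)\,du/u$, where $\ln g$ is $\gamma$-Lipschitz in $\ln u$. On $(0,3]$ we have $\psi(u)\le2u/3$ and $\varphi(u)\ge0.4$. On $[3,\infty)$ we have $\psi(u)\le6/u$. Therefore
$$\mathbb E\psi(u)\le g(3)\Big[\int_0^3\frac{2u}3\Big(\frac3u\Big)^\gamma\frac{du}u+\int_3^\infty\frac6u\Big(\frac u3\Big)^\gamma\frac{du}u\Big]=\frac{4g(3)}{1-\gamma},$$
$$\mathbb E\varphi(u)\ge0.4\,g(3)\int_0^3\Big(\frac u3\Big)^\gamma\frac{du}u=\frac{0.4\,g(3)}\gamma.$$
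Thus $\mathbb E\psi(u)\le20\gamma\,\mathbb E\varphi(u)$ at every nonzero frequency.

Let $D(s)=\frac\mu{20}\big((1+\chi)Z_X+Z_Y\big)$. The Cauchy–Schwarz and AM–GM inequalities give
$$\mathbb E|H|\le20\gamma\sqrt{\mathbb EZ_P\,\mathbb EZ_X}\le\frac\mu{10}\sqrt{\mathbb E(Z_X+Z_Y)\cdot\chi\,\mathbb EZ_X}\le\mathbb ED.$$
Since $D\le BS/10$, it follows that $\mathbb E[(|H|-D)\mathbf 1_\Omega]\le\mathbb E[D\mathbf 1_{\Omega^c}]\le\theta BS/10$. Some $s$ in the interval therefore has $|H|-D\le\theta BS/2$. ∎

An interval $[0,S]$ is a *window* if $v:=V(0)>0$ and $S=\theta v/B$. On a window, $|V(t)-v|\le\theta v$. The window is *good* if $\mathcal E\le\theta^{3+2/\gamma}vS$. We apply these terms to translated intervals as well.

**Lemma B.3 (Good windows).** *On a good window, there is a scale $s$ at which*
$$V(S)-V(0)\le\Big(\rho+\frac{1+\chi}{20}\mu\Big)Z_X-\frac{19}{20}\mu Z_Y+0.003\,\mu S$$
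*and $Z_X+Z_Y\ge0.97S$. If $q(0)\ge v/10$, then also $Z_Y\ge0.97r^2S$.*

*Proof.* Take $s$ from Lemma B.2. Then $2\mathcal E/s\le2\theta^2v=2\theta BS$ and $Bs/3\le\theta BS/3$. Lemma B.1 gives the first claim.

Next, $\langle Q(0),\dot Y(t)\rangle\ge q(t)-e(t)-Bt\ge q(0)-e(t)-2Bt$. Integrating, we obtain
$$\langle Q(0),Y(S)-Y(0)\rangle\ge S\big(q(0)-2\theta v\big).$$
If $q(0)\ge v/10$, then $|Q(0)|\le q(0)/r$ implies $|Y(S)-Y(0)|\ge(1-20\theta)rS$. Moreover,
$$\int_{-s}^S\big(Y(t+s)-Y(t)\big)dt=s\big(Y(S)-Y(0)\big).$$
By Cauchy–Schwarz, $Z_Y\ge|Y(S)-Y(0)|^2/(S+s)\ge0.97r^2S$.

The same argument with $(-F,z,V)$ in place of $(Q,Y,q)$, using $|F(0)|\le v$, gives $Z_X+Z_Y\ge0.97S$. ∎

**Lemma B.4 (Defect of the algorithm).** *Interpolate Algorithm 1 linearly, with $z(i\eta)=z_i$. This path is admissible. Under Assumptions 4.1 and 4.3, for $i\eta<t<(i+1)\eta$,*
$$\mathbb Ee(t)\le2\Big(\beta^{i+1}V_0+\frac{B\eta}{1-\beta}+\sigma\sqrt{R(1-\beta)}\Big).$$

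*Proof.* On this interval, $\dot z=(-O^X_{i+1},rO^Y_{i+1})$, so $\langle(M^X_{i+1},-M^Y_{i+1}),\dot z\rangle=-\mathcal N(M_{i+1})$. With $E_i=M_{i+1}-\nabla f(z_i)$, it follows that
$$e(t)\le2\mathcal N\big(\nabla f(z(t))-M_{i+1}\big)\le2B\eta+2\mathcal N(E_i).$$
Unrolling the momentum gives
$$E_i=-\beta^{i+1}\nabla f(z_0)+\sum_{j=1}^i\beta^{i-j+1}\big(\nabla f(z_{j-1})-\nabla f(z_j)\big)+(1-\beta)\sum_{j=0}^i\beta^{i-j}\big(G_j-\nabla f(z_j)\big).$$
In the norm $\mathcal N$, the first two terms are at most $\beta^{i+1}V_0$ and $\beta B\eta/(1-\beta)$. The third is a sum of martingale differences, and its mean squared Frobenius norm is at most $(1-\beta)\sigma^2$. ∎

**Lemma B.5 (Diagonal blocks).** *If $M=D\oplus M'$ with $D$ diagonal and nonsingular, then every orthogonalization of $M$ has the form $\operatorname{sign}(D)\oplus O'$.*

*Proof.* The equality $\langle O,M\rangle=\|D\|_*+\|M'\|_*$ forces $O_{ii}=\operatorname{sign}D_{ii}$ on the first block. Since $\|O\|_{\rm op}\le1$, the other entries of those rows and columns vanish. ∎

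## Appendix C. Proof of Theorem 4.4

Let $\xi=\operatorname{Tr}X/\sqrt d$ and $y=Y_{11}$, and take
$$f=-\frac\rho2\xi^2+\frac L2\xi y-\frac\mu2|Y|^2.$$
Then $\Phi=\frac12\big(L^2/(4\mu)-\rho\big)\xi^2$ has a positive coefficient, and Assumptions 4.1 and 4.2 hold. Start with all entries of $Y$ other than $y$ equal to zero.

Let $\phi_t=(\sqrt d\,\partial_\xi f,\ r\,\partial_yf)$ at iteration $t$. Put $m_0=0$, $m_{t+1}=\beta m_t+(1-\beta)\phi_t$ and $s_t=\operatorname{sign}m_{t+1}$. As long as no component of $m_{t+1}$ vanishes, Lemma B.5 gives
$$\xi_{t+1}=\xi_t-\eta\sqrt d\,s_t^1,\qquad y_{t+1}=y_t+\eta r\,s_t^2.$$
For each fixed sign history, $m_{t+1}$ equals $(1-\beta^{t+1})\phi_0$ plus a constant. Hence no component ever vanishes if $(\xi_0,y_0)$ avoids countably many lines. Fix such a starting point.

The coupling terms cancel in
$$\langle s_t,\phi_{t+1}-\phi_t\rangle=\eta(\rho d-\mu r^2)=:c>0.$$
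Since $(1-\beta)(\phi_{t+1}-\phi_t)=(m_{t+2}-m_{t+1})+\beta(m_t-m_{t+1})$, convexity of the $\ell_1$ norm gives
$$(1-\beta)c\le\|m_{t+2}\|_1-\|m_{t+1}\|_1+\beta\big(\|m_t\|_1-\|m_{t+1}\|_1\big).$$
Summing yields $\|m_{T+1}\|_1\ge(1-\beta)cT$. The increments of $\phi_t$ are bounded, so $m_{t+1}-\phi_t$ is bounded. Therefore $|\xi_t|+|y_t|=\Omega(t)$.

Fix $C>0$. At a large time $t$ with $|\xi_t|\le C$, we have $|y_t|=\Omega(t)$. The first component of the momentum then keeps its sign for $\Omega(t)$ steps. During these steps $\xi$ moves monotonically, so it lies in $[-C,C]$ at most $1+2C/(\eta\sqrt d)$ times. The times with $|\xi_t|\le C$ thus have density zero. Since $C$ is arbitrary and $\|\nabla\Phi\|_*$ is a positive multiple of $|\xi|$, the theorem follows. ∎

## Appendix D. Proof of Theorem 4.5

Let $\nu=\mu r^2$ and $\chi=r^2/d\ge4$, so that $\gamma=1/(200\Lambda)$. Strong concavity gives $\Phi-f\le|Q|^2/(2\mu)\le V^2/(2\nu)$. Hence
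$$W-\Phi_*\ge\frac{V^2}{2\nu}.\tag{8}$$

**Lemma D.1 (Stationarity Bound).** *Every admissible path on $[0,\mathcal T]$ satisfies*
$$\int_0^{\mathcal T}V\le7\big(W(0)-\Phi_*\big)+K\int_0^{\mathcal T}e.$$

*Proof.* We bound the change of $W$ on each window and then sum.

**Good windows.** We have $\big(\rho+\frac{1+\chi}{20}\mu\big)d\le\frac\nu4+\frac\nu{16}$. Lemma B.3 therefore gives $V(S)-V(0)\le0.32\,\nu S$. If $q(0)\ge v/10$, it gives the stronger bound $V(S)-V(0)\le-0.6\,\nu S$.

Since $\dot f\le q-p+e$,
$$f(z(S))-f(z(0))\le S\big(q(0)-p(0)+2\theta v\big).$$
Also $(V(S)-V(0))^2\le\theta BSv\le0.001\,\nu Sv$. Together these imply
$$W(S)-W(0)\le S\big(q(0)-p(0)\big)+\frac{2v}\nu\big(V(S)-V(0)\big)+0.002\,Sv.$$
If $q(0)<v/10$, the right side is at most $(-0.8+0.64+0.002)Sv$. Otherwise it is at most $(1-1.2+0.002)Sv$. As $\int_0^SV\le1.001Sv$, both cases give
$$W(S)-W(0)+\frac17\int_0^SV\le0.$$

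**Other windows.** Almost everywhere on the path,
$$\dot W+\frac V7\le\Big(\frac87+\frac{2B}\nu\Big)V\le\kappa RV.\tag{9}$$
On a window that is not good, $\int_0^SV\le2Sv\le2\theta^{-3-2/\gamma}\mathcal E$. Since $K\ge\theta^{-4-2/\gamma}$, every window satisfies
$$W(S)-W(0)+\frac17\int_0^SV\le\frac K7\,\mathcal E.\tag{10}$$

**Summation.** Fix $\alpha>0$ and partition $[0,\mathcal T]$ from left to right. If the current value of $V$ is at least $\alpha$, use a window. Otherwise use an interval of length $\alpha/B$. Truncate the last piece at $\mathcal T$. This partition is finite.

On intervals of the second kind, $V\le2\alpha$. By (9), their total contribution to the left side of (10) is at most $2\kappa R\alpha\mathcal T$.

If the last piece is a truncated window, then on it $\frac17\int V\le\frac27\theta v^2/B\le v^2/(2\nu)$. By (8), this is at most the value of $W-\Phi_*$ at its left endpoint. If the last piece is not a truncated window, we use $W(\mathcal T)\ge\Phi_*$. Summing over the pieces and letting $\alpha\to0$ proves the lemma. ∎

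Apply Lemma D.1 to the interpolated iterates with $\mathcal T=\eta T$. The Lipschitz bound on $V$ gives
$$\frac1T\sum_{i<T}V(z_i)\le B\eta+\frac1{\eta T}\int_0^{\eta T}V.$$
Taking expectations and using Lemma B.4 and (1) proves the theorem. ∎

## Appendix E. Proof of Theorem 4.6

### E.1 Smoothness and curvature

Write $\delta=\delta_0$, so that $1/(202\ell)\le\delta\le1/100$. By (2),
$$\Sigma_k\le4\mu mr^2b_k=\frac{8mr}{\kappa\sqrt A}\,w_k\le\frac{\delta w_k}3.$$
Both $\mu Ab_k$ and $\mu r^2b_k$ are at most $\Sigma_k$. It follows from (6) that $|u_k|\le\delta w_k$, and that the factor $2w_k-2u_k-\zeta_j\Sigma_{k+1}$ lies in $[1.9w_k,\,2.1w_k]$. The term $v_k-\Sigma_k$ vanishes for $k\ge1$ and lies in $[-\delta w_0/3,\,0]$ for $k=0$. Therefore
$$0\le c_{k,j}\le\delta w_k,$$
and (5) is $\mu$-SC–SC.

The linear forms $\sqrt{Ab_k}\,x_{k,j}$ and $r\sqrt{b_k}\,y_{k,j}$ are orthonormal. Consider the Hessian of $f-\frac\mu2(|X|^2-|Y|^2)$ in these coordinates. Each row has one entry $L/2$, coming from $w_k$. The coefficients $u$ and $c$ each contribute at most $\delta L/2$ in absolute value. Since $b_k$ is nonincreasing, the couplings between levels contribute at most $3\delta L/2$ in total. The Hessian of $f$ thus has norm at most $\mu+L/2+3\delta L$. This is at most $L$, because (2) forces $\kappa\ge5000$.

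### E.2 Gradients along the orbit

By homogeneity we may take $\eta=1$. Start from diagonal matrices whose groups have constant entries $x_{k,j}(0)$ and $ry_{k,j}(0)$, with all other entries zero.

Suppose that $X$ and $Y$ are each the direct sum of a diagonal block, constant on the groups, and an unused block. The gradients then have the same form. Their entries on the groups $(k,j)$ are $g^x_{k,j}/(Ab_k)$ and $-g^y_{k,j}/(rb_k)$, where
$$\begin{aligned}
g^x_{k,j}&=w_ky_{k,j}+\mu Ab_kx_{k,j}+u_ky_{k,j-1}-v_k\tilde y_{k-1},\\
g^y_{k,j}&=-w_kx_{k,j}+(\mu r^2b_k+c_{k,j})y_{k,j}-u_kx_{k,j+1}+\Sigma_{k+1}a_j\tilde x_{k+1}.
\end{aligned}$$
Terms that refer to a nonexistent level have coefficient zero. If the momenta of all these functions are nonzero, Lemma B.5 shows that the update preserves the block form. Each of $x_{k,j}$ and $y_{k,j}$ then moves by minus the sign of the momentum of its own $g$.

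We evaluate these functions along (3), at a time $\lambda$ before a maximum of the corresponding coordinate. Before a maximum of $x_{k,j}$,
$$(x_{k,j},\ y_{k,j},\ y_{k,j-1},\ \tilde y_{k-1})=N_k\,(3-\delta_k,\ -\delta_k,\ 2+\delta_k,\ 3-\delta_k).$$
For the last entry, the three values $y_{k-1,i}$ are $3N_{k-1}-\lambda$, $-N_{k-1}-\lambda$ and $-N_{k-1}+\lambda$. The definition of $u_k$ gives $g^x_{k,j}=0$ at this time.

Before a maximum of $y_{k,j}$, identity (4) gives
$$(y_{k,j},\ x_{k,j},\ x_{k,j+1},\ a_j\tilde x_{k+1})=N_k\,(3-\delta_k,\ \delta_k,\ 2-\delta_k,\ 3-\delta_k+\zeta_j\delta_k).$$
Substituting the formula for $(2+\delta_k)u_k$ and then the definition of $c_{k,j}$, we get
$$\frac{g^y_{k,j}}{N_k}=(3-\delta_k)(c_{k,j}+\Sigma_k-v_k)-\delta_k\big(2w_k-2u_k-\zeta_j\Sigma_{k+1}\big)=0.$$

Now fix one coordinate of level $k$. Shift time so that any chosen maximum of it lies at $0$. This shift is a multiple of $N$. Let $g(t)$ be the corresponding function $g^x_{k,j}$ or $g^y_{k,j}$ along (3), divided by $w_k$, and put $D=6N_k$. Then:

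1. The function $g$ is affine between consecutive multiples of $N$, and $g(-\lambda)=0$.
2. We have $g(t+D)=-g(t)$. This holds for the waves of levels $k$ and $k-1$, and by (4) for $\tilde x_{k+1}$.
3. The slope of $g$ lies in $[0.96,1.04]$ on $[-D/2,D/2]$.

For the third property, the leading term of $g$ is $N_k\operatorname{tri}(t/N_k-3)$, which has slope $1$ on this interval. By Section E.1 and (4), the remaining terms have total Lipschitz constant at most $4\delta\le0.04$.

In particular, $g(t)\ge0.96\min\{t+\lambda,\ D-\lambda-t\}$ on $[-\lambda,D-\lambda]$.

### E.3 The momentum has the correct sign

The chosen coordinate should decrease on $[0,D]$ and increase on $[D,2D]$. By the second property, it suffices to show that its momentum is positive at each integer $t\in[0,D-1]$, for every starting time $t_*\le t$ that is a multiple of $N$.

Let $\mathsf l$ be geometric, with $\Pr(\mathsf l=l)=(1-\beta)\beta^l$ for $l\ge0$. Its mean is $\lambda-\frac12$. The momentum used in the step from $t$ to $t+1$ is
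$$\mathcal M=\mathbb E\big[g(t-\mathsf l)\,\mathbf 1\{\mathsf l\le t-t_*\}\big].$$

**Case 1: $t-t_*<N/2$.** Then $0\le t_*\le D-N$. All sampled times lie in $[0,D-N/2]$, where $g>0$.

**Case 2: $N/2<t<D-N/2$.** Conditioning on $\mathsf l\le t-t_*$ does not increase the mean of $\mathsf l$. The conditional mean of $g(t-\mathsf l)$ is therefore at least $0.96(N/2-\lambda)-1.04\lambda>0$.

**Case 3: all remaining times.** Here $t-t_*\ge N/2$. Let $\alpha\in[0.96,1.04]$ be the slope of $g$ on $[-N,0]$, and define
$$\phi(l)=\begin{cases}\alpha(\lambda-l),&t\le N/2,\\ \alpha(l+1-\lambda),&t\ge D-N/2.\end{cases}$$
For $l\le N/2$, these two expressions equal $g(-l)$ and $g(D-1-l)$, respectively. Since $g$ increases on $[-N,N]$ and decreases on $[D-N,D]$, we have $g(t-l)\ge\phi(l)$ for such $l$. In both cases $\mathbb E\phi(\mathsf l)=\alpha/2$.

For $l>N/2$, we have $|\phi(l)|\le1.1\,l$. Also $|g(t-l)|\le1.04(N+l)\le3.12\,l$, because $t$ is within $N$ of a zero of $g$. Hence
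$$\mathcal M\ge0.48-5\,\mathbb E\big[\mathsf l\,\mathbf 1\{\mathsf l>N/2\}\big]\ge0.48-5Ne^{-N/(2h)}\ge0.48-20h\,e^{-N/(4h)}>0.$$
The last step uses $N\ge100h(1+\ln h)$.

By induction, the iterates follow (3) forever. At every time, one of the three waves $x_{n,j}$ is within $N_n$ time units of an extremum, so $|X_t|\ge2N_n\ge3^{mJ}h$. Finally, $\Phi$ is a $\mu$-strongly convex quadratic form, so $\|\nabla\Phi(X_t)\|_*\ge\mu|X_t|$. Rescaling by $\eta$ proves the theorem. ∎

## Appendix F. Proofs of Theorem 4.7 and Corollary 4.8

### F.1 Proof of Theorem 4.7

**Upper bound.** Take $\rho=-\mu$ and $\chi=1$, so that $\gamma=1/(200\kappa)$. On a good window, Lemma B.3 gives $V(S)-V(0)\le-0.8\mu S$. Thus $V$ decreases by a fixed factor.

By Lemma B.4, eventually $e\le3B\eta h$. From then on, every window that starts with
$$V\ge v_*:=3\theta^{-3-400\kappa}B\eta h$$
is good. Hence $V\le v_*$ at some later time.

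Suppose that afterwards $V(t)>2v_*$, and let $t'$ be the last earlier time with $V(t')=v_*$. On the window starting at $t'$ we have $V\le(1+\theta)v_*$, so this window ends before $t$. It ends with $V<v_*$, which contradicts the choice of $t'$. Therefore $\limsup V\le2v_*$, and (1) gives
$$\mathcal A\le6\kappa^2\sqrt d\,R\,\theta^{-3-400\kappa}\le\theta^{-405\kappa}.$$

**Lower bound.** Take $A=\lfloor r^2\rfloor$, $m=\lfloor\kappa/(10^4\ell)\rfloor$ and $J=\lceil\frac14\log_2d\rceil$. Then $\sqrt A/r\ge\frac12$ and $2^J\le2d^{1/4}$, so (2) holds. Theorem 4.6 gives
$$\mathcal A\ge3^{mJ}\ge d^{m/4}\ge d^{\kappa/(10^5\ell)}.\qquad∎$$

### F.2 Proof of Corollary 4.8

For the first part, apply Theorem 4.5 with $\sigma=0$ and $\eta=\epsilon/(6\Lambda KLRh)$. Use $V_0^2\le2\mu r^2\bar\Delta$, which follows from (8).

For the second part, $m\ge1$ forces $\Lambda=\kappa\sqrt d/r$. Take $J=1$ and $A=\lfloor d/(6m)\rfloor\ge d/(12m)$. Then
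$$\frac{\kappa\sqrt A}r\ge\frac\Lambda{\sqrt{12m}}\ge5000\,\ell m.$$
So (2) holds for $m$, and hence for every smaller positive integer in place of $m$. We distinguish three ranges of $\eta$. In the first and third, we use $f=\phi(X_{11})-\frac\mu2|Y|^2$ and $Y_0=0$.

**Small steps: $\mu\eta\le3^{-m}\epsilon$.** Let $\phi(0)=0$, and let $\phi'(x)$ be $Lx$ clipped to $[-2\epsilon,2\epsilon]$. Start at $X_{11}=\bar\Delta/(4\epsilon)$. Then $\Delta\le\bar\Delta/2+4\epsilon^2/\mu\le\bar\Delta$. The gradient norm remains $2\epsilon$ while $X_{11}\ge\bar\Delta/(8\epsilon)$, and each step moves $X_{11}$ by at most $\eta$. At least $\bar\Delta/(8\epsilon\eta)\ge3^m\mu\bar\Delta/(8\epsilon^2)$ steps are needed.

**Intermediate steps: $3^{-m}\epsilon<\mu\eta\le\epsilon$.** Apply Theorem 4.6 with the least $m'\in\{1,\dots,m\}$ for which $3^{m'}\mu\eta>\epsilon$. The method never reaches accuracy $\epsilon$. The entries of the starting point are at most $3rN\epsilon/\mu$ in absolute value. Hence $\Delta\le\operatorname{poly}(\kappa,d,r,h)\,\epsilon^2/\mu\le\bar\Delta$.

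**Large steps: $\mu\eta>\epsilon$.** Choose $\eta'\in[\epsilon/\mu,\,2\epsilon/\mu]$ such that $\eta/\eta'$ is an integer, and let $\phi(x)=\frac{\epsilon\eta'}\pi\sin(2\pi x/\eta')$. Then $|\phi''|\le4\pi\mu\le L$. Start at $X=0$, where $\Delta=\mathcal O(\epsilon^2/\mu)\le\bar\Delta$. By Lemma B.5, $X_{11}$ stays in $\eta\mathbb Z$, where $\phi'=2\epsilon$. Again the method never reaches accuracy $\epsilon$. ∎
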